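# A Short Proof of Linear Speedup with Partial Worker Participation in Non-IID Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated averaging (FedAvg) trains a shared model by averaging the results of $K$ local stochastic gradient steps. Yang, Fang and Liu (2021) showed that, with separate worker and server learning rates, it attains a linear speedup on smooth non-convex problems with heterogeneous data. After $T$ rounds the rate is $\mathcal O(\frac1{\sqrt{mKT}}+\frac1T)$ if all $m$ workers participate, and $\mathcal O(\frac{\sqrt K}{\sqrt{nT}}+\frac1T)$ if $n$ workers are sampled per round. We give a one-page proof that treats full participation, sampling with replacement and sampling without replacement together. A round is written as a minibatch SGD step plus a remainder, and one triangle inequality bounds the remainder. No recursion is unrolled, and no sampling variance of local trajectories is computed. The proof gives explicit absolute constants, allows a larger server learning rate, and avoids an invalid orthogonality step in the original argument.

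## 1 Introduction

In federated learning, $m$ workers and a server cooperate to solve

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x):=\frac1m\sum_{i=1}^mF_i(\mathbf x),\qquad F_i(\mathbf x)=\mathbb E_{\xi\sim\mathcal D_i}[F_i(\mathbf x,\xi)],$$

where only worker $i$ can sample from $\mathcal D_i$. Two features separate the analysis of FedAvg (McMahan et al., 2017) from that of ordinary SGD.

- **Local drift.** Workers take several steps on different objectives, so their gradients are evaluated at different random points.
- **Worker sampling.** The server averages over a random set of workers, which adds variance.

Yang et al. (2021) handle both by applying sampling identities to whole local trajectories. They first unroll a recursion for the drift. They then keep a negative term from the descent inequality and cancel it against part of the second moment of the sampled trajectories. Each of the three participation models needs its own cancellation. This suggests a question: *does the sampling of trajectories have to be analyzed at all?*

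It does not. The sampling variance is needed only for the $m$ gradients at the server's current point, which are fixed vectors. The whole effect of local movement fits into one remainder, and only the size of that remainder matters. Our contributions are the following.

- We prove Theorems 1 and 2 of Yang et al. by one argument with three steps: a variance computation, a triangle inequality and the descent inequality.
- The argument gives an absolute constant in the bound whenever $\eta\eta_LKL\le 3/2$ and $\eta_LKL\le1/8$, where $\eta$ and $\eta_L$ are the server and worker learning rates.
- One step-size condition in their Theorem 2 has a sign misprint. We also settle the extra cases that the misprint admits.

**Notation.** We write $[m]=\{1,\dots,m\}$, $f_0=f(\mathbf x_0)$ and $f_*=\inf f$, which is assumed finite. The Euclidean norm is $\|\cdot\|$. The symbol $\mathbb E_t$ denotes expectation given everything before round $t$, and $\|\mathbf Y\|_t=(\mathbb E_t\|\mathbf Y\|^2)^{1/2}$ is the associated root-mean-square norm. We abbreviate

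$$\gamma=\eta\eta_LK,\qquad a=\eta\eta_LKL,\qquad b=\eta_LKL .$$

Section 2 compares earlier proofs. Section 3 states the results, Section 4 explains where the savings come from, and Section 5 concludes. Complete proofs are in the appendix.

## 2 Related work

**Table 1: Analyses of non-convex FedAvg with partial participation.**

| Analysis | Participation | Server step | Worker step | Route to the one-round bound |
|---|---|---|---|---|
| Yang et al. (2021) | full; with and without replacement | see Remarks 1 and 2 | $b\le\frac18$ | drift recursion, three cancellations |
| Jhunjhunwala et al. (2022) | without replacement | $a\le\frac1{24}$ | $b\le\frac18$ | follows J. Wang et al. (2020) |
| S. Wang and Ji (2022)¹ | general weights | $a\le\frac12$ | $b\le\frac1{12}$ | two nested recursions |
| Z. Wang et al. (2026)² | without replacement | $\eta=1$ | $b\le\frac18$ | virtual trajectories, seven lemmas |
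| **This paper** | full; with and without replacement | $a\le\frac32$ | $b\le\frac18$ | one triangle inequality for the drift |

¹ With amplification period one. ² Specialized to bounded variance.

FedAvg with two learning rates was analyzed by Karimireddy et al. (2020) and by Reddi et al. (2021), whose drift lemma Yang et al. use. The closest statement to ours is Theorem 1 of Jhunjhunwala et al. (2022), which has the same error terms up to constants on a smaller range of server steps. Fraboni et al. (2022) and S. Wang and Ji (2022) cover many sampling schemes at once. Z. Wang et al. (2026) allow growing noise and drop the bounded heterogeneity assumption. These last three works reach settings that we do not consider.

Our ingredients have precedents.

- The descent-and-telescope scheme is that of Ghadimi and Lan (2013). Ajalloeian and Stich (2020) give a version for biased gradients.
- Treating a round as one inexact gradient step is the viewpoint of Reddi et al. (2021) and Malinovsky et al. (2022). Yang et al. mention it as intuition.
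- J. Wang et al. (2020) bound a sum of squared drifts in terms of itself. We do the same with a maximum of unsquared norms, as in the classical short-time estimate for differential equations.

Our contribution is an arrangement of these tools in which the sampling estimate and the drift estimate do not interact. The convergence rates themselves are due to the earlier work.

## 3 Linear Speedup of FedAvg with Two-Sided Learning Rates

> **Algorithm 1 (FedAvg with two-sided learning rates).** Start from $\mathbf x_0$. For $t=0,\dots,T-1$:
>
> 1. Draw a list of workers $S_t=(i_1,\dots,i_n)$.
> 2. For each $j\in[n]$, set $\mathbf x^j_{t,0}=\mathbf x_t$. For $k=0,\dots,K-1$, compute
> $$\mathbf g^j_{t,k}=\nabla F_{i_j}(\mathbf x^j_{t,k},\xi^j_{t,k}),\qquad \mathbf x^j_{t,k+1}=\mathbf x^j_{t,k}-\eta_L\mathbf g^j_{t,k}.$$
> 3. Set $\mathbf x_{t+1}=\mathbf x_t+\frac\eta n\sum_{j=1}^n(\mathbf x^j_{t,K}-\mathbf x_t)$.

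Given $S_t$ and the past, the samples $\xi^j_{t,k}\sim\mathcal D_{i_j}$ are independent.

**Assumption 1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Unbiased gradients).** $\mathbb E_{\xi\sim\mathcal D_i}\nabla F_i(\mathbf x,\xi)=\nabla F_i(\mathbf x)$ for all $i$ and $\mathbf x$.

**Assumption 3 (Noise and heterogeneity).** For all $i$, $\mathbf x$ and $t$,

$$\mathbb E_{\xi\sim\mathcal D_i}\|\nabla F_i(\mathbf x,\xi)-\nabla F_i(\mathbf x)\|^2\le\sigma_L^2,\qquad \frac1m\sum_{i=1}^m\|\nabla F_i(\mathbf x_t)-\nabla f(\mathbf x_t)\|^2\le\sigma_G^2 .$$

These are the assumptions of Yang et al., except that they bound every term of the last average by $\sigma_G^2$.

### 3.1 Full worker participation

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $\eta_L\le\frac1{8LK}$ and $\eta\eta_L\le\frac3{2KL}$. Put $c=\frac27$ if $\eta\eta_L\le\frac1{KL}$, and $c=\frac1{24}$ otherwise. If every worker participates in every round, then*

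$$\min_{0\le t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac{f_0-f_*}{c\,\eta\eta_LKT}+\Phi, \tag{1}$$

*where*

$$\Phi=\frac1c\Big[\frac{L\eta\eta_L}{2m}\sigma_L^2+\frac{5K\eta_L^2L^2}{2}\big(\sigma_L^2+K\sigma_G^2\big)\Big].$$

**Remark 1.** This contains Theorem 1 of Yang et al., which assumes $a\le1$ and $b\le\frac18$, has $6K\sigma_G^2$ in place of $K\sigma_G^2$, and leaves the constant $c$ unspecified. Their calculation takes $c<\frac12-15b^2$. A single value of this kind for their whole step-size range is below $\frac{17}{64}$, and hence below $\frac27$.

**Corollary 1.** *Take $\eta_L=\frac1{\sqrt TKL}$ and $\eta=\sqrt{Km}$, with $T\ge\max\{64,mK\}$. Then*

$$\min_{0\le t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac74\Big[\frac{2L(f_0-f_*)+\sigma_L^2}{\sqrt{mKT}}+\frac{5\sigma_L^2}{KT}+\frac{5\sigma_G^2}{T}\Big]=\mathcal O\Big(\frac1{\sqrt{mKT}}+\frac1T\Big).$$

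The condition on $T$ says exactly that these learning rates satisfy $a\le1$ and $b\le\frac18$.

### 3.2 Partial worker participation

In each round, $n\le m$ workers are drawn uniformly and independently of the past, either with replacement (Strategy 1) or without replacement (Strategy 2). Define

$$\rho=\frac1n\quad\text{(Strategy 1)},\qquad \rho=\frac{m-n}{n(m-1)}\quad\text{(Strategy 2)}.$$

Full participation is Strategy 2 with $n=m$ and $\rho=0$.

**Theorem 2.** *Keep the assumptions, the learning-rate conditions and the constant $c$ of Theorem 1. Under either strategy, (1) holds with*

$$\Phi=\frac1c\Big[\frac{L\eta\eta_L}{2n}\sigma_L^2+\frac{\rho LK\eta\eta_L}{2}\sigma_G^2+\frac{5K\eta_L^2L^2}{2}\big(\sigma_L^2+K\sigma_G^2\big)\Big].$$

**Corollary 2.** *Take $\eta_L=\frac1{\sqrt TKL}$ and $\eta=\sqrt{Kn}$, with $T\ge\max\{64,nK\}$. Under either strategy,*

$$\min_{0\le t<T}\mathbb E\|\nabla f(\mathbf x_t)\|^2\le\frac74\Big[\frac{2L(f_0-f_*)+\sigma_L^2}{\sqrt{nKT}}+\frac{\sigma_G^2\sqrt K}{\sqrt{nT}}+\frac{5\sigma_L^2}{KT}+\frac{5\sigma_G^2}{T}\Big]=\mathcal O\Big(\frac{\sqrt K}{\sqrt{nT}}+\frac1T\Big).$$

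**Remark 2.** For both strategies, Theorem 2 of Yang et al. has the larger bracket

$$\frac{L\eta\eta_L}{2n}\sigma_L^2+\frac{3\rho LK\eta\eta_L}{2}\sigma_G^2+(1+3a\rho)\frac{5K\eta_L^2L^2}{2}\big(\sigma_L^2+6K\sigma_G^2\big).$$

It assumes $b\le\frac18$, and its server steps compare with ours as follows.

- Strategy 1 requires $a<\frac{n-1}n$, which lies in our range.
- Strategy 2 requires $a\le\frac{n(m-1)}{m(n-1)}$, that is, $a\le1+a\rho$. For $n\ge3$ this alone gives $a<\frac32$.
- Strategy 2 has a further condition, printed as $10b^2-a\rho(90b^2+3)<1$. As printed it always holds, and step (b16) of their proof needs a plus sign. With that sign it forces $a\rho<\frac13$, so $a<\frac43$ for every $n$.

Thus Theorem 2 contains their theorem under the condition that their proof uses. The misprint admits further cases only for Strategy 2 with $n\le2$. For $n=2$ it permits $a\le2-\frac2m$. For $n=1$ the bound on $a$ has a zero denominator. The following supplement settles these cases and is used nowhere else.

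**Proposition 1.** *Under Assumptions 1–3 and Strategy 2, with $b\le\frac18$ and $\frac32<a<2$, the conclusion of Theorem 2 holds with $c=\frac{2-a}{24}$. For $a\ge2$ it is false in general, for every $c>0$.*

## 4 Discussion

**Worker sampling.** The sampling rule enters the proof only through the mean and variance of an average of the fixed vectors $\nabla F_i(\mathbf x_t)$. The remainder is bounded worker by worker, and averaging cannot increase that bound. We make no attempt to gain a factor $1/n$ on the remainder, because the drift term of $\Phi$ has no such factor. This removes the pairwise expansions of trajectories, the cancellations, and the dependence of the step-size condition on the strategy.

**Local steps.** The usual drift recursion squares each local update and applies Young's inequality. This introduces a factor $1+\mathcal O(1/K)$ per step, which must then be unrolled. The triangle inequality for $\|\cdot\|_t$ introduces no such factor. The entire estimate becomes $D\le b(R+D)$, where $D$ is the scaled drift and $R$ is the root-mean-square size of a minibatch gradient at one worker.

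**Correlated noise.** Steps (a5) and (b1) of Yang et al. treat the sum of the gradient noises as orthogonal to the sum of the true local gradients. Early noise moves later query points, so this is not valid. For example, take one worker, $F(x)=L\cos x$, $K=2$, starting point $0$, and independent symmetric noises $\varepsilon_0,\varepsilon_1\in\{\pm\sigma_L\}$. Then

$$\mathbb E\big[(\varepsilon_0+\varepsilon_1)\big(F'(0)+F'(-\eta_L\varepsilon_0)\big)\big]=L\sigma_L\sin(\eta_L\sigma_L),$$

which is positive for small $\eta_L$. Our proof allows arbitrary correlation between the noise and the remainder.

## 5 Conclusions and future work

The linear speedup of FedAvg follows from the analysis of minibatch SGD and one triangle inequality, in the same way for all three participation models. We have not optimized the constants. It would be useful to know whether the same decomposition also shortens the analyses with correlated participation or growing noise.

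## A Appendix: Proofs

### A.1 Proof of Theorems 1 and 2

Theorem 1 is the case $n=m$ of Strategy 2, so it suffices to prove Theorem 2. All iterates are square integrable, because the gradients grow at most linearly and the noise has bounded variance.

Fix a round $t$ and drop that index from the local quantities. Put $\mathbf x=\mathbf x_t$, $\mathbf g=\nabla f(\mathbf x)$ and

$$V=\frac{\sigma_L^2}{nK}+\rho\sigma_G^2,\qquad W=\frac{\sigma_L^2}{K}+\sigma_G^2,\qquad R^2=\|\mathbf g\|^2+W,$$

so that $c\Phi=\frac a2V+\frac52b^2W$. Split each stochastic gradient as

$$\mathbf g^j_k=\mathbf g+\underbrace{\nabla F_{i_j}(\mathbf x)-\mathbf g}_{\boldsymbol\delta^j}+\underbrace{\mathbf g^j_k-\nabla F_{i_j}(\mathbf x^j_k)}_{\boldsymbol\varepsilon^j_k}+\underbrace{\nabla F_{i_j}(\mathbf x^j_k)-\nabla F_{i_j}(\mathbf x)}_{\mathbf e^j_k}.$$

Let $\mathbf z$ and $\mathbf e$ be the averages of $\boldsymbol\delta^j+\boldsymbol\varepsilon^j_k$ and of $\mathbf e^j_k$ over $j\in[n]$ and $0\le k<K$. Then

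$$\mathbf x_{t+1}=\mathbf x-\gamma(\mathbf g+\mathbf z+\mathbf e).$$

**Step 1: the minibatch noise.** Each $i_j$ is uniform on $[m]$, so $\mathbb E_t\boldsymbol\delta^j=0$ and $s^2:=\|\boldsymbol\delta^j\|_t^2\le\sigma_G^2$. For $j\ne j'$, the quantity $\mathbb E_t\langle\boldsymbol\delta^j,\boldsymbol\delta^{j'}\rangle$ is $0$ under Strategy 1. Under Strategy 2 it is $-s^2/(m-1)$, since the vectors $\nabla F_i(\mathbf x)-\mathbf g$ sum to zero. In both cases $\|\frac1n\sum_j\boldsymbol\delta^j\|_t^2=\rho s^2$.

Given $S_t$, the $\boldsymbol\varepsilon^j_k$ are martingale differences. They are therefore centered, orthogonal to one another, and orthogonal to every $\boldsymbol\delta^{j'}$. Hence

$$\mathbb E_t\mathbf z=0,\qquad\|\mathbf z\|_t^2\le V. \tag{2}$$

**Step 2: the remainder.** Let $D=L\max_{j\in[n],\,k<K}\|\mathbf x^j_k-\mathbf x\|_t$. Smoothness gives $\|\mathbf e^j_k\|_t\le D$, and so $\|\mathbf e\|_t\le D$. The local iterates satisfy

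$$\mathbf x^j_k-\mathbf x=-\eta_L\sum_{l<k}(\mathbf g+\boldsymbol\delta^j+\boldsymbol\varepsilon^j_l)-\eta_L\sum_{l<k}\mathbf e^j_l .$$

By orthogonality, the first sum has squared $\|\cdot\|_t$-norm at most $k^2(\|\mathbf g\|^2+\sigma_G^2)+k\sigma_L^2\le K^2R^2$. The second sum has norm at most $KD$. The triangle inequality gives $D\le b(R+D)$. Since $b\le\frac18$,

$$\|\mathbf e\|_t^2\le D^2\le\tfrac{64}{49}b^2R^2\le\tfrac43b^2R^2. \tag{3}$$

**Step 3: descent.** Let $P=(f(\mathbf x)-\mathbb E_tf(\mathbf x_{t+1}))/\gamma$. Since $f$ is $L$-smooth and $\mathbb E_t\mathbf z=0$,

$$\begin{aligned}
P&\ge\mathbb E_t\langle\mathbf g,\mathbf g+\mathbf z+\mathbf e\rangle-\tfrac a2\|\mathbf g+\mathbf z+\mathbf e\|_t^2\\
&=\big(1-\tfrac a2\big)\|\mathbf g\|^2+(1-a)\,\mathbb E_t\langle\mathbf g,\mathbf e\rangle-\tfrac a2\|\mathbf z+\mathbf e\|_t^2\\
&\ge\Big(1-\frac a2-\frac{|1-a|}4\Big)\|\mathbf g\|^2-\frac{3a}4V-\Big(|1-a|+\frac{3a}2\Big)\|\mathbf e\|_t^2 .
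\end{aligned}$$

The last line uses (2) and the pointwise bounds $|\langle\mathbf g,\mathbf e\rangle|\le\frac14\|\mathbf g\|^2+\|\mathbf e\|^2$ and $\|\mathbf z+\mathbf e\|^2\le\frac32\|\mathbf z\|^2+3\|\mathbf e\|^2$.

For $a\le\frac32$ we have $|1-a|+\frac{3a}2\le\frac{11}4$. By (3), the last subtracted term is then at most $\frac{15}4b^2(\|\mathbf g\|^2+W)$. Multiplying by $\frac23$ gives

$$\frac23P\ge\Big(\frac{4-2a-|1-a|}6-\frac52b^2\Big)\|\mathbf g\|^2-\frac a2V-\frac52b^2W\ge c\|\mathbf g\|^2-c\Phi. \tag{4}$$

Indeed, the coefficient in parentheses is at least $\frac13-\frac5{128}>\frac27$ for $a\le1$, and at least $\frac1{12}-\frac5{128}>\frac1{24}$ for $a\le\frac32$.

Take expectations in (4) and sum over $t<T$. The left side telescopes to at most $(f_0-f_*)/\gamma$. Dividing by $cT$ proves (1). ∎

Corollaries 1 and 2 follow by substituting $a=\sqrt{nK/T}$, $b=1/\sqrt T$ and $c=\frac27$, with $(n,\rho)=(m,0)$ and $\rho\le\frac1n$ respectively.

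### A.2 Other conventions

The argument also covers three variants of the statement.

1. *At least $n$ workers.* If round $t$ uses $n_t\ge n$ workers, with $n_t$ fixed before the draw, then $V$ can only decrease.
2. *Repeated workers.* Under Strategy 1, a worker drawn twice runs twice, as the variance computation of Yang et al. presumes. If its update is reused instead, the term $\sigma_L^2/(nK)$ in (2) is multiplied by $\frac1n\sum_{j,j'}\mathbb P(i_j=i_{j'})=1+\frac{n-1}m\le2$. The theorem then holds with $c/2$.
3. *A minimum over $1\le t\le T$.* Smoothness gives $c\|\nabla f(\mathbf x_T)\|^2\le2ca\,(f(\mathbf x_T)-f_*)/\gamma$, and $2ca\le\frac23$. Adding this to the telescoped inequality shows that the sum in (1) may include $t=T$ with the same right side.

### A.3 Proof of Proposition 1

This subsection concerns only the cases admitted by the misprint in Remark 2.

**The case $a\ge2$.** Take $K=1$, $F_i(x)=\frac L2x^2$ and exact gradients. Then $x_t=(1-a)^tx_0$, so $|f'(x_t)|^2\ge L^2x_0^2$ for all $t$. As $T\to\infty$, the right side of (1) tends to $\Phi$, which does not depend on $x_0$. The bound therefore fails for large $x_0$ and $T$.

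**The case $\frac32<a<2$.** Keep the notation of A.1, and put

$$N=\|\mathbf g\|,\qquad \mathbf G=\mathbf g+\mathbf z+\mathbf e,\qquad \lambda=1-\tfrac a2\in(0,\tfrac14),\qquad \beta=(K-1)\eta_LL\le b.$$

The sums in Step 2 have at most $K-1$ terms, so that step also gives $D\le\beta(\sqrt{N^2+2W}+D)$. Consequently

$$D^2\le\tfrac8{49}\beta N^2+3b^2W,\qquad ND\le\tfrac1{14}N^2+\tfrac72D^2\le\tfrac17N^2+11b^2W. \tag{5}$$

Let all $m$ workers run, and draw $S_t$ independently of their runs. This does not change the law of the update. Let $\bar{\mathbf y}$ and $\bar{\mathbf e}$ be the averages, over all workers and all $k<K$, of the local displacements from $\mathbf x$ and of the corresponding remainders. Then $\bar{\mathbf e}$ is the conditional mean of $\mathbf e$ given the runs. Hence $\mathbf e-\bar{\mathbf e}$ and $L\bar{\mathbf y}$ are orthogonal, and each has $\|\cdot\|_t$-norm at most $D$.

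The upper and lower quadratic bounds for $F_i$ at $\mathbf x+\mathbf y$ give

$$F_i(\mathbf x+\mathbf u)-F_i(\mathbf x)\le\langle\nabla F_i(\mathbf x+\mathbf y),\mathbf u\rangle+\tfrac L2\|\mathbf u-\mathbf y\|^2+\tfrac L2\|\mathbf y\|^2 .$$

(Karimireddy et al. (2020) use a convex analogue.) Apply this with $\mathbf u=-\gamma\mathbf G$ and with $\mathbf y$ equal to each local displacement of worker $i$, then average over $i$ and $k$. With $\mathbf w=\mathbf z+(\mathbf e-\bar{\mathbf e})+L\bar{\mathbf y}$, we obtain

$$\begin{aligned}
P&\ge\mathbb E_t\langle\mathbf G-\mathbf w,\mathbf G\rangle-\tfrac a2\|\mathbf G\|_t^2-\tfrac1aD^2\\
&\ge\lambda\|\mathbf G\|_t^2-\langle\mathbb E_t\mathbf w,\mathbf g\rangle-\|\mathbf w\|_t\|\mathbf z+\mathbf e\|_t-\tfrac23D^2 .
\end{aligned}$$

We bound these terms in order.

- Expanding the square gives $\|\mathbf G\|_t^2\ge N^2-2ND$.
- We have $\mathbb E_t\mathbf w=L\,\mathbb E_t\bar{\mathbf y}$. Taking expectations in the formula for $\mathbf x^j_k-\mathbf x$ in Step 2 and averaging over $k$ gives $-\langle\mathbb E_t\mathbf w,\mathbf g\rangle\ge\frac\beta2(N^2-ND)$.
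- The last two subtracted terms total at most $(\sqrt V+\frac32D)(\sqrt V+D)+\frac23D^2\le6V+\frac52D^2$, because $\frac52\sqrt VD\le5V+\frac13D^2$.

Substituting (5) yields

$$P\ge\tfrac57\lambda N^2+\big(\tfrac37-\tfrac{20}{49}\big)\beta N^2-6V-14b^2W .$$

The second term is nonnegative. Since $a>\frac32$, dividing by $8$ gives

$$\tfrac18P\ge\tfrac{2-a}{24}N^2-\tfrac a2V-\tfrac52b^2W .$$

Telescoping as in A.1 proves (1). The third convention of A.2 applies here as well, since $2ca\le\frac18$. ∎
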